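\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{cond}[1]{\begin{quote}{\bf #1}\ }{\end{quote}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\seq}[1]{\langle #1\rangle}

\title{Belief Change over Independent Components:\\
Deriving Ranked Conditioning from Postulates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedman and Halpern showed that belief revision and belief update can both be
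obtained by conditioning a prior on runs, and proposed conditioning as the
meaning of minimal change. We derive conditioning, for ranked priors, from
postulates that mention only the agent's beliefs about the present. The
environment consists of any finite number of copies of a finite-state
component. We assume that each step obeys the AGM postulates, that the AGM law
for disjunctions also applies to earlier observations, and that the copies are
treated independently and alike. These assumptions hold exactly when the agent
conditions a ranked prior that favors persistence and is additive over the
copies, with values in an ordered abelian group. If a complete observation
also screens off the past, the prior is a sum of transition costs, discounted
by an increasing endomorphism. If, in addition, the components are
propositional atoms and the two truth values are treated alike, we find all
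such rules. They are indexed by a discount rate in $[0,\infty]$, together with
ways of breaking ties at positive algebraic rates. Rate $0$ is the only one at
which, as in update, the belief set determines the response to the next
observation. Rate $\infty$ is the only one that satisfies Friedman and
Halpern's postulate for iterated revision. Partially ordered priors, which
update needs in general, are not covered.
\end{abstract}

\section{Introduction}

Theories of {\em belief change\/} come in two styles. One lists postulates
that relate an agent's beliefs to her observations. The best known examples
are the AGM theory of {\em revision\/} (Alchourr\'on, G\"ardenfors, \&
Makinson, 1985) and the theory of {\em update\/} of Katsuno and Mendelzon
(1991). The other gives the agent a prior over the ways the world might
evolve, and lets her {\em condition\/} on what she sees. Friedman and Halpern
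(1999), henceforth FH, connected the two by exhibiting one family of priors
that yields revision and another that yields update. They concluded that
conditioning is the proper foundation for minimal change. They also set a
long-term goal: to understand the whole spectrum of operations of which
revision and update are two points.

Both the conclusion and the goal raise a question. Two examples of
conditioning do not explain why an agent should have a prior over runs at all.
She is only ever asked what she believes now, and she never observes a
statement that compares one history with another. Do any simple requirements
on her answers force her to behave as if she ranked histories? And if they do,
which operations make up the spectrum?

We answer both questions for agents whose individual steps obey the AGM
postulates. We ask one belief change rule to handle any finite number of
copies of a finite-state component, treating the copies independently and
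alike. We also extend to earlier observations the AGM law that the beliefs
after a disjunction are those after one disjunct, those after the other, or
those common to both. Our main result (Theorem~\ref{thm:main}) is that these
requirements hold if and only if the agent conditions a ranked prior that
favors persistence and is additive over the copies. Nothing is assumed about
her memory, and no order on histories is given in advance. It follows that,
for a single finite environment, an iterated AGM operator arises by
conditioning a ranked prior precisely when it can be extended in this way to
independent copies of the environment.

The representation lets us chart the spectrum. If a complete observation makes
earlier ones irrelevant, the prior must charge for each transition, with a
discount that is the same at every step (Theorem~\ref{thm:markov}). For
propositional atoms whose truth values are treated symmetrically, we list all
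such rules (Theorem~\ref{thm:spectrum}). Up to tie-breaking they form the
interval $[0,\infty]$ of discount rates. The two ends of the interval are
singled out by the properties that FH found in iterated update and in iterated
revision (Theorem~\ref{thm:ends}).

The closest earlier result is due to Berger, Lehmann, and Schlechta (1999),
who build on the distance semantics of Lehmann, Magidor, and Schlechta (2001).
They characterize the operators induced by rankings of histories over a fixed
set of worlds, and they observe that the law for earlier disjunctions is sound
for them. Their characterization refers to the transitive closure of an
auxiliary relation; in effect, it forbids cycles of revealed preference of
every length. For several classes of distances, such conditions cannot be
replaced by finitely many postulates of the usual form, even for one step of
revision (Schlechta, 2004; Ben-Naim, 2006). We assume no condition on cycles.
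Their absence is what we prove, and this is possible because our postulates
connect environments of different sizes. Markovian priors were proposed by
Friedman and Halpern (1996), and a related model by Boutilier (1998); Dupin de
Saint-Cyr and Lang (2011) study many preference relations on trajectories. In
all of these the order on histories, or on transitions, is part of the data.
Haret (2021) uses symmetry postulates to characterize particular one-step
operators, including that of Dalal (1988).

Two of our tools come from economic theory. The passage from replication to an
additive representation, by way of a cone of integer vectors, is familiar from
the characterization of scoring rules (Young, 1975; Myerson, 1995; Pivato,
2013). The idea that stationarity leads to exponential discounting goes back
to Koopmans (1960). Our setting has two difficulties that those arguments do
not meet. The agent does not report which histories she prefers. Moreover, an
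observation sequence cannot offer her a choice between just two histories: if
it admits both, it admits every history that switches back and forth between
them. Most of our work goes into overcoming these difficulties.

Section~\ref{sec:framework} sets up the framework, and
Section~\ref{sec:postulates} states the postulates. We derive conditioning in
Section~\ref{sec:main} and discounting in Section~\ref{sec:markov}.
Section~\ref{sec:synthesis} gives the classification and relates it to
revision and update. Section~\ref{sec:conclusion} discusses what remains open.
The longer proofs are in the appendix.

\section{The Framework}\label{sec:framework}

\subsection{Observations and Histories}

Fix a finite set $S$ of {\em states}, with at least two elements; two of them
are named $0$ and $1$. An environment with $k\ge1$ {\em components\/} has the
set of {\em worlds\/} $W_k=S^k$. A component can be a propositional atom, or
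something as large as a whole circuit. We identify a formula with its set of
models, so an {\em observation\/} is a nonempty subset of $W_k$.

A {\em sequence\/} $\sigma=\seq{A_0,\ldots,A_n}$ lists the observations made
at times $0,\ldots,n$. A {\em history\/} $h=\seq{h_0,\ldots,h_n}$ lists
worlds, and $\last(h)=h_n$. {\em Step\/} $t$ is the transition from time $t$
to time $t+1$. We write $h^{(j)}\in S^{n+1}$ for the history of component $j$,
and use a dot for concatenation. We identify $\sigma$ with the set
$A_0\times\cdots\times A_n$ of histories that agree with it, and a history
with the corresponding sequence of singletons.

If $\sigma=\seq{A_0,\ldots,A_n}$ and $\tau=\seq{A'_0,\ldots,A'_n}$ have $k$
and $k'$ components, then
$\sigma\otimes\tau=\seq{A_0\times A'_0,\ldots,A_n\times A'_n}$ has $k+k'$
components. Its histories are the pairs $(h,g)$ with $h\in\sigma$ and
$g\in\tau$. A permutation $\pi$ of the components acts on worlds, and hence on
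histories and sequences.

A {\em rule\/} $B$ assigns a set $B(\sigma)\subseteq W_k$ to every nonempty
sequence $\sigma$ over $W_k$, for every $k$. These are the worlds that the
agent considers possible {\em now}: she believes the formulas that hold
throughout $B(\sigma)$. An {\em operator\/} is the same kind of map, defined
only for $k=1$.

\subsection{Conditioning}

By an {\em ordered group\/} we mean a totally ordered abelian group. A {\em
cost function\/} $\kappa$ maps the nonempty histories of one component to an
ordered group. It is {\em inertial\/} if
\[
\kappa(u\cdot s)=\kappa(u)\ \text{ when } s=\last(u),\qquad
\kappa(u\cdot s)>\kappa(u)\ \text{ otherwise.}
\]
For a history with $k$ components we put
$\kappa(h)=\sum_{j=1}^k\kappa(h^{(j)})$, and we define
\[
B_\kappa(\sigma)=\{\last(h): h\in\sigma \text{ and }
\kappa(h)\le\kappa(g)\text{ for all }g\in\sigma\}.
\]

For inertial $\kappa$, this is conditioning in the sense of FH. Take as runs
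all infinite sequences of worlds, each world accompanied by an observation
that is true in it. Give a nonempty event that depends only on times up to $n$
the least cost of a history $\seq{h_0,\ldots,h_n}$ occurring in it. By
inertia, the choice of $n$ does not matter. If lower cost is read as greater
plausibility, we obtain a ranked prior on the algebra of these events, under
which an observation conveys nothing except its truth. An agent who conditions
on having observed $\sigma$ has the beliefs $B_\kappa(\sigma)$.\footnote{FH's
agent makes no observation at time $0$. To match this convention, begin each
run with an extra copy of its first world.}

\begin{example}\label{ex:costs}
(a) Let $r$ be an integer ranking of $S$. Let $\kappa(u)=(t,r(\last(u)))$,
where $t$ is the first time from which $u$ is constant, and order $\Z^2$
lexicographically. On one component, $B_\kappa$ selects the best states that
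satisfy the longest consistent suffix of the observations. This is the
iterated revision operator of FH (Section~5).

(b) Let $c(s,s')$ be an integer, zero if $s=s'$ and positive otherwise. Then
$\kappa(u)=\sum_t c(u_t,u_{t+1})$ is a Markovian ranking in the sense of
Friedman and Halpern (1996).

(c) With the same $c$, let $\kappa(u)$ be the polynomial
$\sum_t c(u_t,u_{t+1})x^t$, and call a polynomial positive if its lowest
nonzero coefficient is positive. Of two histories that begin alike, the one
with the smaller step at the first point of difference is cheaper. Thus this
prior refines the lexicographic comparison that FH use for update.
\end{example}

\section{The Postulates}\label{sec:postulates}

In the postulates, $A$ and $A'$ are observations, and $\sigma$ and $\tau$ may
be empty whenever the expressions make sense. The first two postulates are the
basic AGM postulates, written in terms of models.
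\begin{cond}{P1} $\emptyset\ne B(\sigma\cdot A)\subseteq A$.\end{cond}
\begin{cond}{P2} If $B(\sigma)\cap A\neq\emptyset$, then
$B(\sigma\cdot A)=B(\sigma)\cap A$.\end{cond}
The next one concerns reasoning by cases.
\begin{cond}{P3} $B(\sigma\cdot(A\cup A')\cdot\tau)$ is equal to
$B(\sigma\cdot A\cdot\tau)$, to $B(\sigma\cdot A'\cdot\tau)$, or to their
union.\end{cond}
For empty $\tau$ this is the factoring condition that is equivalent, given the
basic postulates, to the two supplementary AGM postulates (G\"ardenfors,
1988). P3 says that it continues to hold when further observations follow. In
this form it appears as Lemma~2.5 of Berger et al.\ (1999).

The last two postulates say that the components are independent copies.
\begin{cond}{P4} $B(\sigma\otimes\tau)=B(\sigma)\times B(\tau)$, for
$\sigma$ and $\tau$ of equal length.\end{cond}
\begin{cond}{P5} $B(\pi\sigma)=\pi B(\sigma)$ for every permutation $\pi$ of
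the components.\end{cond}
P4 is a version of the splitting principle of Parikh (1999). It applies only
if no observation has ever linked the two groups of components. P5 says that
the names of the components do not matter (cf.\ Marquis \& Schwind, 2014). It
imposes no symmetry among the states of a component.

The first three postulates do not imply conditioning. Here is a small variant
of the wheel-shaped examples of Schlechta (2004) and Ben-Naim (2006).

\begin{example}\label{ex:wheel}
Let $S=\Z_4$, and put $d(s,s)=0$, $d(s,s+2)=1$, and $d(s,s\pm1)=2$. For a
nonempty rectangle $R=K\times A$, let $D(R)$ be the set of pairs in $R$ that
minimize $d$, with the following exception: for
$R=\{s,s+1\}\times\{s+2,s+3\}$ we break the tie and put $D(R)=\{(s,s+2)\}$.

If $R'\subseteq R$ meets $D(R)$, then $D(R')=D(R)\cap R'$. Only the
exceptional rectangles need checking. A proper subrectangle of one contains at
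most one of the two tied pairs. A rectangle that properly contains one has a
pair at distance $0$, so its chosen pairs lie outside the exceptional
rectangle. Consequently, the value of $D$ on a rectangle that is a union of
two rectangles is one of their values or the union of both.

Let $b(\seq{A})=A$, and let $b(\sigma\cdot A)$ be the set of second
coordinates of $D(b(\sigma)\times A)$. This operator satisfies P1 and P2, and
P3 follows by induction on the length of $\tau$. Suppose that it minimized a
cost $\kappa$. Since $b(\seq{\{s+1\},\{s+2,s+3\}})=\{s+3\}$, the history
$\seq{s+1,s+2}$ costs more than $\seq{s+1,s+3}$. Since
$b(\seq{\{s,s+1\},\{s+2,s+3\}})=\{s+2\}$, it follows that
$\kappa(\seq{s,s+2})<\kappa(\seq{s+1,s+3})$. This cannot hold for all four
values of $s$.
\end{example}

\section{Capturing Conditioning}\label{sec:main}

Once independent copies are admitted, cycles like the one in
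Example~\ref{ex:wheel} disappear, whatever their length and however many
observations they involve.

\begin{theorem}\label{thm:main}
A rule $B$ satisfies P1--P5 if and only if $B=B_\kappa$ for some inertial cost
function $\kappa$.
\end{theorem}

The proof, given in Appendix~\ref{app:main}, rests on two propositions. The
first shows that an agent who satisfies the postulates has well-defined
beliefs about the past.

\begin{proposition}\label{pro:record}
If $B$ satisfies P1--P5, then there is a map $C$ that assigns to each nonempty
sequence $\sigma$ a nonempty set of histories $C(\sigma)\subseteq\sigma$, such
that:
\begin{itemize}\itemsep0pt
\item[{\rm H1.}] If $\sigma'\subseteq\sigma$ and
$C(\sigma)\cap\sigma'\ne\emptyset$, then $C(\sigma')=C(\sigma)\cap\sigma'$.
\item[{\rm H2.}] $C(\sigma\otimes\tau)=C(\sigma)\times C(\tau)$.
\item[{\rm H3.}] $C(\pi\sigma)=\pi C(\sigma)$.
\item[{\rm H4.}] $B(\sigma)=\{\last(h):h\in C(\sigma)\}$.
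\item[{\rm H5.}] $C(\sigma\cdot W_k)=\{h\cdot\last(h):h\in C(\sigma)\}$ for
$\sigma$ over $W_k$.
\end{itemize}
\end{proposition}

FH make the past accessible by adding timestamped propositions to the
language. We simulate their device with spare components. At time $t$ the
agent is told that a group of components, never mentioned before or
afterwards, holds a code for the current world. The postulates imply that this
leaves her other beliefs undisturbed, and that she believes the code to
persist. Her final beliefs about the spare components then spell out a set of
histories.

H1 is the choice axiom of Arrow (1959). It would yield a ranking at once if
$C$ were defined on all finite sets of histories, but $C$ is defined only on
products. The second proposition makes up for this.

\begin{proposition}\label{pro:key}
Let $C$ choose a nonempty subset of each sequence of length $n+1$, and suppose
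that it satisfies H1--H3. If $h\in C(\sigma)$, and $g\in\sigma$ is obtained
from $h$ by permuting components, then $g\in C(\sigma)$.
\end{proposition}

This does not follow directly from H3, since the permutation need not preserve
$\sigma$. To see its force, suppose that $h^j$ is chosen from a sequence
$\sigma_j$ that contains $h^{j+1}$, with $j$ taken modulo $m$. Then
$(h^0,\ldots,h^{m-1})$ is chosen from
$\sigma_0\otimes\cdots\otimes\sigma_{m-1}$. By the proposition, so is
$(h^1,\ldots,h^{m-1},h^0)$. Hence no preference in the cycle is strict. To
prove the proposition, we attach extra components that penalize switching
among $h$ and its permuted copies. Since no costs are yet available to measure
the penalty, we obtain them by induction on the set of times at which
switching is possible.

Theorem~\ref{thm:main} also characterizes conditioning in a single
environment. Say that an operator $b$ {\em arises by ranked conditioning\/} if
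there is a ranked plausibility measure on $S^{\mathbb N}$, under which every
finite history has plausibility above $\bot$, such that $b(\sigma)$ is always
the set of last states of the most plausible histories in $\sigma$. As in FH,
``ranked'' means that plausibilities are totally ordered and that the
plausibility of a union of two events is the larger of their plausibilities.

\begin{corollary}\label{cor:copies}
An operator satisfying P2 arises by ranked conditioning if and only if it
extends to a rule satisfying P1--P5.
\end{corollary}
\begin{proof}
The ``if'' direction follows from Theorem~\ref{thm:main}. For the other, embed
the countably many plausibilities of finite histories in $\Q$, reversing their
order. This gives a cost function with $\kappa(u)=\min_s\kappa(u\cdot s)$. By
P2, $b(u\cdot S)=\{\last(u)\}$, so the minimum is attained only at
$s=\last(u)$. Thus $\kappa$ is inertial, and $B_\kappa$ is the required
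extension.
\end{proof}

\section{Capturing the Markov Assumption}\label{sec:markov}

A general cost function takes infinitely many values to specify. FH suggest a
Markov assumption as the remedy. It has a simple counterpart among postulates:
once the agent has observed the world completely, it no longer matters what
she observed before.
\begin{cond}{P6} $B(\sigma\cdot\{w\}\cdot\tau)=B(\{w\}\cdot\tau)$ for every
world $w$.\end{cond}
Friedman and Halpern (1996) point out that the Markov assumption yields no new
postulates if the state space may be enlarged to encode the past. P6 has
content because it refers to the worlds that the agent can observe.

A {\em transition cost\/} is a map $c$ from $S\times S$ to an ordered group
with $c(s,s)=0$ and $c(s,s')>0$ for $s\ne s'$.

\begin{theorem}\label{thm:markov}
A rule $B$ satisfies P1--P6 if and only if $B=B_\kappa$, where
\[
\kappa(\seq{u_0,\ldots,u_n})=\iota(u_0)+\sum_{t<n}\lambda^t c(u_t,u_{t+1}).
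\]
Here $\iota$ maps $S$ to an ordered group $G$, the transition cost $c$ has
values in a subgroup $G_0$ of $G$, and $\lambda:G_0\to G_0$ is a strictly
increasing homomorphism.
\end{theorem}
\begin{proof}
The idea is to compare two components that reach the same state by different
routes. This shows that the cost of a step depends only on its endpoints and
its time. We then show that every linear comparison among these costs is
revealed by the agent's beliefs. By P6, each such comparison survives a shift
in time. The argument is given in Appendix~\ref{app:markov}.
\end{proof}

When $G_0$ is the group of reals, $\lambda$ is multiplication by a positive
number. If $\lambda<1$, the agent prefers late changes; if $\lambda>1$, she
prefers early ones. Part (b) of Example~\ref{ex:costs} has $\lambda=1$, and
part (c) has an infinitesimal $\lambda$.

FH's objection to update, in their borrowed-car example, is its built-in
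preference for late changes. One more postulate removes every preference about
timing. It says that an observation is redundant next to a stronger one, and
it is Lemma~2.3 of Berger et al.\ (1999).
\begin{cond}{RED} If $A'\subseteq A$ and $\sigma$ is nonempty, then\\
$B(\sigma\cdot A\cdot A'\cdot\tau)=B(\sigma\cdot A'\cdot\tau)
=B(\sigma\cdot A'\cdot A\cdot\tau)$.\end{cond}

\begin{theorem}\label{thm:red}
A rule satisfies P1--P6 and RED if and only if it has the form in
Theorem~\ref{thm:markov} with $\lambda$ the identity and
$c(s,s'')\le c(s,s')+c(s',s'')$ for all $s,s',s''$.
\end{theorem}

The proof is also in Appendix~\ref{app:markov}. An agent of this kind explains
her observations by a shortest path, counting the cost of its starting point.

\section{Synthesis}\label{sec:synthesis}

We now take $S=\{0,1\}$, so that components are propositional atoms, and
assume that the agent has no bias between the truth values. This is a form of
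the flipping postulate of Haret (2021).
\begin{cond}{P7} $B$ commutes with exchanging $0$ and $1$ in any one
component.\end{cond}
P1--P7 describe the Markovian methods of belief change that use no information
about the subject matter. We can list all of them.

Let $d$ be the Hamming distance, and associate with a history the polynomial
\[
p_h(x)=\sum_t d(h_t,h_{t+1})\,x^t .
\]
For $0<\rho<\infty$, let $\sg_\rho(p)$ be the sign of $p(\rho)$. Let
$\sg_0(p)$ and $\sg_\infty(p)$ be the signs of the lowest and the highest
nonzero coefficient of $p$, respectively. For each $\rho\in[0,\infty]$ we get
a rule by choosing the histories whose polynomials are least at $\rho$. If
$\rho$ is a positive algebraic number, different polynomials can tie, and the
ties can be broken by using a second rate.

To describe this, define a {\em rate list\/} to be a nonempty finite or
infinite list
\[
\ell=(\epsilon_1,\rho_1),(\epsilon_2,\rho_2),\ldots,\qquad
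\epsilon_1=1,\quad\epsilon_j=\pm1,\quad\rho_j\in[0,\infty],
\]
in which every $\rho_j$ that has a successor is a positive algebraic number.
The list gives a sign to each nonzero $p\in\Q[x]$ as follows. If
$\sg_{\rho_1}(p)\ne0$, the sign is $\epsilon_1\sg_{\rho_1}(p)$. Otherwise,
divide $p$ by the monic minimal polynomial of $\rho_1$ and continue with the
next pair. If the list runs out, the sign is $0$. The process stops because
the degree falls. The zero polynomial has sign $0$. Let $B_\ell(\sigma)$
consist of the last worlds of those $h\in\sigma$ for which $p_g-p_h$ has
nonnegative sign for all $g\in\sigma$. We call $\rho_1$ the {\em rate\/} of
$B_\ell$.

\begin{theorem}\label{thm:spectrum}
Let $S=\{0,1\}$. The map $\ell\mapsto B_\ell$ is a bijection from the rate
lists onto the rules that satisfy P1--P7. In particular, there is exactly one
such rule of rate $\rho$ if $\rho$ is $0$, $\infty$, or transcendental.
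\end{theorem}

Where do revision and update fit? FH observe that in their systems for update,
unlike those for revision, the current belief set determines the effect of the
next observation:
\begin{cond}{SET} If $B(\sigma)=B(\sigma')$, then
$B(\sigma\cdot A)=B(\sigma'\cdot A)$.\end{cond}
They characterize their systems for revision by the AGM postulates for
epistemic states together with:
\begin{cond}{R9$'$} If $A\cap A'\ne\emptyset$, then
$B(\sigma\cdot A\cdot A')=B(\sigma\cdot(A\cap A'))$.\end{cond}
Each of these properties determines one end of the spectrum.

\begin{theorem}\label{thm:ends}
Let $S=\{0,1\}$, and let $B$ satisfy P1--P7.
\begin{itemize}\itemsep0pt
\item[(a)] $B$ satisfies SET if and only if its rate is $0$.
\item[(b)] $B$ satisfies R9$'$ if and only if its rate is $\infty$.
\item[(c)] $B$ satisfies RED if and only if its rate list consists of the
single pair $(1,1)$.
\end{itemize}
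\end{theorem}

Both theorems are proved in Appendix~\ref{app:synthesis};
Table~\ref{tab:summary} summarizes them. At rate $0$, the set
$B(\sigma\cdot A)$ consists of the worlds of $A$ nearest to $B(\sigma)$. This
is the operator of Dalal (1988), applied repeatedly. When $B(\sigma)$ is a
single world, it agrees with the update operator of Forbus (1989). It does not
agree in general, since P2 excludes the pointwise treatment of incomplete
beliefs that update prescribes. The rule in part (c) minimizes the total
number of changes, one of the criteria of Dupin de Saint-Cyr and Lang (2011).

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Rate & Preferred histories & Characterized by\\
\hline\hline
$0$ & fewest changes, earliest step first & SET\\
$0<\rho<1$ & least discounted sum; late changes cheaper & \\
$1$, ties unbroken & fewest changes in total & RED\\
$1<\rho<\infty$ & least discounted sum; early changes cheaper & \\
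$\infty$ & fewest changes, latest step first & R9$'$\\
\hline
\end{tabular}
\caption{Rules on propositional atoms that satisfy P1--P7. The remaining ones
break ties at positive algebraic rates.}
\label{tab:summary}
\end{table}

FH ask for operations that allow the world to change and can still correct
beliefs about the past. Within this family, the proof of part (a) shows that
every rule of positive rate does so: a later observation can lead the agent to
adopt a history whose beginning she had rejected. The rule of rate $0$ never
does.

\section{Conclusion}\label{sec:conclusion}

For an agent who obeys the AGM postulates, a prior over runs need not be taken
as a modeling decision. It follows from reasoning by cases about earlier
observations, provided that she can handle independent copies of her
environment in a uniform way. With the Markov postulate and symmetric atoms,
her only remaining freedom is how to trade changes at one time against changes
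at another.

The results have limits. We used a finite set of states, allowed every
sequence of consistent observations, and needed an unbounded supply of
components. Corollary~\ref{cor:copies} is a characterization, and provides no
algorithm for testing a given operator. Most importantly, we have treated only
ranked priors, whereas FH use partially ordered ones to capture update in
full. Our proof depends on the fact that permuted copies of a history are
tied. Under a partial order they may be merely incomparable, and we do not
know whether independence forces conditioning in that case.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

We begin with the recording of histories. Applying P3 repeatedly, we see that
if an observation is written as a finite union of observations, then the value
of $B$ is the union of the values obtained from some nonempty subfamily of
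them.

\begin{lemma}\label{lem:register}
Let $B$ satisfy P1--P5, let $\sigma=\seq{A_0,\ldots,A_n}$, and let $t\le n$.
Let $O\subseteq W_l$ be one orbit under permutations of the $l$ components,
and let $f:A_t\to O$. Let $\sigma^f$ have the observation
$\{(w,f(w)):w\in A_t\}$ at time $t$, and $A_{t'}\times W_l$ at each time
$t'\ne t$. Then the projection of $B(\sigma^f)$ to the original components is
$B(\sigma)$.
\end{lemma}
\begin{proof}
Let $\tau$ have the observation $O$ at time $t$ and $W_l$ at all other times.
The set $A_t\times O$ is the union of the graphs of the maps $\pi f$, where
$\pi$ ranges over the permutations of the $l$ new components. Hence
$B(\sigma\otimes\tau)$ is the union of a nonempty family of sets
$B(\sigma^{\pi f})$. By P5, each of them has the same projection as
$B(\sigma^f)$. By P4 and P1, the projection of $B(\sigma\otimes\tau)$ is
$B(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:record}]
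Encode a state $s$ by the tuple, indexed by $S$, with $1$ in position $s$ and
$0$ elsewhere. Let $\code(w)$ be the concatenation of the codes of the
components of $w\in W_k$. This map is injective, and its values lie in one
orbit, since each has exactly $k$ entries equal to $1$ and all others equal to
$0$.

Given $\sigma=\seq{A_0,\ldots,A_n}$ over $W_k$, add $n+1$ {\em registers\/} of
$k|S|$ components each, and write the new worlds as $(w,r_0,\ldots,r_n)$. Let
$\hat\sigma$ be the sequence whose observation at time $t$ is
\[
\{(w,r_0,\ldots,r_n): w\in A_t\text{ and } r_t=\code(w)\}.
\]
For a history $h$, put $h^*=(h_n,\code(h_0),\ldots,\code(h_n))$. The sequence
$\hat h$ is the $\otimes$-product of $h$ with $n+1$ sequences, one for each
register. The sequence for register $t$ has the observation $\{\code(h_t)\}$
at time $t$ and is vacuous at other times. By P1, P2, and P4,
$B(\hat h)=\{h^*\}$. Splitting every $A_t$ into singletons, we get from P3
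that $B(\hat\sigma)\subseteq\{h^*:h\in\sigma\}$. Since $h\mapsto h^*$ is
injective, we may define the nonempty set $C(\sigma)\subseteq\sigma$ by
\[
B(\hat\sigma)=\{h^*:h\in C(\sigma)\}.
\]

For H1, suppose first that $\sigma'$ is obtained by shrinking $A_t$ to a
proper subset $A'$, and let $\sigma''$ have $A_t\setminus A'$ in its place. By
P3 applied to $\hat\sigma$, the set $C(\sigma)$ is $C(\sigma')$,
$C(\sigma'')$, or their union. The second case is excluded because $C(\sigma)$
meets $\sigma'$. In the other two, $C(\sigma)\cap\sigma'=C(\sigma')$. The
general case follows by shrinking one observation at a time.

Since the code is formed componentwise, $\widehat{\sigma\otimes\tau}$ is
$\hat\sigma\otimes\hat\tau$ with its components rearranged, and
$\widehat{\pi\sigma}$ is $\hat\sigma$ with its components rearranged. Thus H2
and H3 follow from P4 and P5. Adding the registers one at a time and applying
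Lemma~\ref{lem:register} gives H4.

Finally, let $V$ be the vacuous observation on the components of $\hat\sigma$.
Then $\widehat{\sigma\cdot W_k}$ is obtained from $\hat\sigma\cdot V$ by
adding one register as in Lemma~\ref{lem:register}. By that lemma and P2,
deleting the last register from $B(\widehat{\sigma\cdot W_k})$ gives
$B(\hat\sigma\cdot V)=B(\hat\sigma)$. In other words,
\[
\{(g_{n+1},\code(g_0),\ldots,\code(g_n)):g\in C(\sigma\cdot W_k)\}
=\{h^*:h\in C(\sigma)\}.
\]
This is H5.
\end{proof}

The next lemma is standard. It uses the theorem that every
translation-invariant partial order on a torsion-free abelian group extends to
a translation-invariant total order (see Fuchs, 1963, Chapter~III).

\begin{lemma}\label{lem:cone}
Let $L$ be an abelian group, and let $M^+\subseteq M\subseteq L$ satisfy
$0\in M$, $M+M\subseteq M$, $M+M^+\subseteq M^+$, and $0\notin M^+$. Then some
homomorphism from $L$ to an ordered group is nonnegative on $M$ and positive
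on $M^+$.
\end{lemma}
\begin{proof}
Let $M'$ be the set of elements that have a positive multiple in $M$, and let
$K=M'\cap(-M')$. Then $K$ is a subgroup, $L/K$ is torsion-free, and the image
of $M'$ is the nonnegative cone of a partial order on $L/K$. Extend it to a
total order. No $y\in M^+$ lies in $K$, since $-Ny\in M$ with $N\ge1$ would
give $0=Ny-Ny\in M^+$. So the quotient map has the required properties.
\end{proof}

The {\em type\/} $\mu(h)$ of a history of length $n+1$ is the formal sum of
its component histories $h^{(j)}$. It is an element of the free abelian group
$L_n$ on $S^{n+1}$. Two histories have the same type exactly when one is
obtained from the other by permuting components.

\begin{proof}[Proof of Proposition~\ref{pro:key}]
Let $T=\{0,\ldots,n\}$. For $I\subseteq T$, an {\em $I$-sequence\/} is one
whose observations at the times outside $I$ are singletons. Define
\[
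M_I=\{\mu(g)-\mu(h):\sigma\text{ is an $I$-sequence},\ h\in C(\sigma),\
g\in\sigma\},
\]
and define $M_I^+$ in the same way with $g\in\sigma\setminus C(\sigma)$. Types
add under $\otimes$, so H2 gives $M_I+M_I\subseteq M_I$ and
$M_I+M_I^+\subseteq M_I^+$. We prove that $0\notin M_I^+$, by induction on
$|I|$. The case $I=T$ is the proposition, and the case $I=\emptyset$ is
trivial.

Let $I\ne\emptyset$. For each $t\in I$, the induction hypothesis and
Lemma~\ref{lem:cone} give a homomorphism $v_t$ from $L_n$ to an ordered group
such that, on every $(I\setminus\{t\})$-sequence, $C$ chooses exactly the
histories that minimize $v_t\circ\mu$.

\medskip\noindent{\em Step 1: Families and patterns.}
Let $m\ge2$. A {\em family\/} $X=(x^j)_{j\in\Z_m}$ consists of histories over
the same components that agree at all times outside $I$. They need not be
distinct. A {\em pattern\/} is an element $i\in\Z_m^I$, and $X[i]$ is the
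history that follows $x^{i_t}$ at each time $t\in I$ and agrees with the
family elsewhere. The histories $X[i]$ make up an $I$-sequence $\Bx(X)$. We
say that $i$ {\em wins\/} in $X$ if $X[i]\in C(\Bx(X))$, and we put
$F_X(i)=\mu(X[i])$. We write $\bar\jmath$ for the constant pattern with value
$j$, so that $X[\bar\jmath]=x^j$. The product of two families is
$X\otimes Y=((x^j,y^j))_{j}$; it satisfies $F_{X\otimes Y}=F_X+F_Y$.

Shrinking the observation of $\Bx(X)$ at time $t$ to a singleton and applying
H1, we obtain the following fact.
\begin{quote}
$(*)$ If $i$ wins in $X$ and $i'_t=i_t$, then
$v_t(F_X(i')-F_X(i))\ge0$, with equality if and only if $i'$ wins in $X$.
\end{quote}

\noindent{\em Step 2: Constructing families.}
We use the familiar decomposition of a tensor product into interaction terms.
Write $L_n=\bigotimes_{t\in T}\Z^S$, and let $[s]$ denote the basis vector of
$\Z^S$ for the state $s$. The vectors $[0]$ and $[s]-[0]$ for $s\ne0$ also
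form a basis. Hence $L_n=\bigoplus_{J\subseteq T}E_J$, where $E_J$ is spanned
by the tensors that have a factor $[s_t]-[0]$ at each $t\in J$ and the factor
$[0]$ at each $t\notin J$. Expanding $[s]=[0]+([s]-[0])$ shows that the
$E_J$-part of $\mu(h)$ depends only on the worlds $h_t$ with $t\in J$.

We claim that, given any functions $\phi_J:\Z_m^{J\cap I}\to E_J$, there is a
family $Y$ with
\begin{equation}\label{eq:realize}
F_Y(i)=\text{constant}+\sum_J\phi_J(i|_{J\cap I}).
\end{equation}
A family with one component is a tuple $f=(f_t)_{t\in T}$ of maps
$f_t:\Z_m\to S$, with $f_t$ constant for $t\notin I$. It has
$F_f(i)=\bigotimes_t[f_t(i_t)]$, where the argument is immaterial for
$t\notin I$. The sum of $F_f$ over all such $f$ does not depend on $i$. By
adding a large multiple of this sum to an integer combination of the $F_f$, we
make all its coefficients positive, and the result is $F_Y$ for a product $Y$
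of one-component families. It therefore suffices to express each $\phi_J$ as
an integer combination of the $F_f$.

By linearity, we may assume that $\phi_J$ takes as its value one of the
spanning tensors of $E_J$ at a single argument $a$, and vanishes elsewhere.
Then $\phi_J$ is a tensor product of functions, one for each time. For
$t\in J\cap I$ the factor is $[f_t(i_t)]-[0]$, where $f_t$ sends $a_t$ to
$s_t$ and everything else to $0$. The other factors are the constants
$[s_t]-[0]$ or $[0]$. Multiplying out gives an integer combination of the
$F_f$. This proves the claim.

\medskip\noindent{\em Step 3: The orders agree on interaction terms.}
Call $J$ {\em mixed\/} if $|J\cap I|\ge2$. We claim that if $J$ is mixed and
$e\in E_J$, then the sign of $v_t(e)$ is the same for all $t\in I$.

Choose distinct $a,b\in J\cap I$. By (\ref{eq:realize}) with $m=2$, there is a
family whose type is some constant when $i_a=i_b$, and that constant plus $e$
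when $i_a\ne i_b$. Let $i$ win in it. Changing $i_a$ and changing $i_b$ both
add the same element $\epsilon e$ to the type, where $\epsilon=\pm1$. Every
$t\in I$ differs from at least one of $a$ and $b$, so $(*)$ gives
$v_t(\epsilon e)\ge0$ for all $t\in I$. Suppose that equality holds for some
$t$, say with $t\ne a$. Then the pattern obtained by changing $i_a$ also wins.
The same argument, applied to that pattern, gives $v_{t'}(-\epsilon e)\ge0$
for all $t'\in I$. So the values $v_t(\epsilon e)$ are all positive or all
zero, as claimed.

Write $e\succeq0$ if $v_t(e)\ge0$ for all $t\in I$. This condition is
preserved by sums, and by the claim it defines a total preorder on each $E_J$
with $J$ mixed.

\medskip\noindent{\em Step 4: Penalizing switches.}
Let $\sigma$ be an $I$-sequence, let $h\in C(\sigma)$, and let
$g=\pi h\in\sigma$. We must show that $g\in C(\sigma)$. Choose $m\ge2$ such
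that $\pi^m$ is the identity, and let $X=(\pi^jh)_{j\in\Z_m}$. This is a
family, because $\pi h_t=g_t=h_t$ for $t\notin I$.

Call a family {\em cyclic\/} if a single permutation of the components takes
its $j$th member to its $(j+1)$st, for all $j$. That permutation preserves the
sequence spanned by the family. So, by H3, if one constant pattern wins in a
cyclic family, all of them do. They also all have the same type. The family
$X$ is cyclic, and a product of cyclic families is cyclic.

Let $\delta_J(i)$ be the $E_J$-part of $F_X(i)-\mu(h)$. If $i$ is constant on
$J\cap I$, then $X[i]$ agrees with some $\pi^jh$ at all times in $J$, and so
$\delta_J(i)=0$. For mixed $J$, let $e_J$ be a $\succeq$-greatest element of
the finite set consisting of $0$ and the elements $-\delta_J(i)$. Then
$e_J\succeq0$, and $e_J+\delta_J(i)\succeq0$ for all $i$.

Let $\mathcal N(i)$ be the collection of those $J$ for which $i$ is not
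constant on $J\cap I$; all of them are mixed. By (\ref{eq:realize}), there is
a family $Y_0$ with $F_{Y_0}(i)=\text{constant}+\sum_{J\in\mathcal N(i)}e_J$.
Define $Y$ by $y^j=(y_0^j,y_0^{j+1},\ldots,y_0^{j+m-1})$. This family is
cyclic. Adding the same element of $\Z_m$ to every coordinate of $i$ does not
change $\mathcal N(i)$, so $F_Y=mF_{Y_0}$. For all $i$ and $j$ we now have
\begin{align*}
F_Y(i)-F_Y(\bar\jmath)&=\sum_{J\in\mathcal N(i)}me_J\ \succeq0,\\
F_{X\otimes Y}(i)-F_{X\otimes Y}(\bar\jmath)
&=\sum_{J\in\mathcal N(i)}(me_J+\delta_J(i))\ \succeq0.
\end{align*}
Let $Z$ be either $Y$ or $X\otimes Y$, and let $i$ win in $Z$. Pick $t\in I$
and put $j=i_t$. By $(*)$, $v_t(F_Z(\bar\jmath)-F_Z(i))\ge0$, and the display
gives the opposite inequality. Hence $\bar\jmath$ wins. Since $Z$ is cyclic,
every constant pattern wins in $Z$.

\medskip\noindent{\em Step 5: Returning to $\sigma$.}
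Let $\beta$ be the smallest sequence that contains $(h,y^0)$ and $(g,y^1)$. It
is contained in $\Bx(X\otimes Y)$, from which both of these histories are
chosen. By H1, both belong to $C(\beta)$. The sequence $\beta$ is also
contained in $\sigma\otimes\Bx(Y)$. By H2, the choice from the latter is
$C(\sigma)\times C(\Bx(Y))$, and this set contains $(h,y^0)$. By H1 again,
$C(\beta)\subseteq C(\sigma)\times C(\Bx(Y))$. Thus $g\in C(\sigma)$, which
completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa$ be inertial. P1 is immediate. Every history in $\sigma\cdot A$
costs at least the minimum over $\sigma$, with equality exactly when it is a
cheapest history of $\sigma$ followed by a repetition of its last world. This
gives P2. The cheapest elements of a union of two sets are those of one set,
those of the other, or those of both, which gives P3. P4 and P5 hold because
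the cost is a sum over components.

Conversely, let $B$ satisfy P1--P5, and take $C$ from
Proposition~\ref{pro:record}. Let $L$ be the free abelian group on the
eventually constant elements of $S^{\mathbb N}$. Embed each $L_n$ in $L$ by
sending a history $u$ to the run $u^\infty$ that repeats its last state
forever. Let $M_n$ and $M_n^+$ be the images in $L$ of the sets $M_T$ and
$M_T^+$ from the preceding proof, for $T=\{0,\ldots,n\}$. By
Proposition~\ref{pro:key}, $0\notin M_n^+$. By H5, $M_n\subseteq M_{n+1}$ and
$M_n^+\subseteq M_{n+1}^+$. Hence Lemma~\ref{lem:cone} applies to
$\bigcup_nM_n$ and $\bigcup_nM_n^+$, and gives a homomorphism $v$.

Put $\kappa(u)=v(u^\infty)$. Then $C(\sigma)$ is exactly the set of cheapest
histories in $\sigma$, so $B=B_\kappa$ by H4. By construction,
$\kappa(u\cdot\last(u))=\kappa(u)$. By H5,
$C(u\cdot S)=\{u\cdot\last(u)\}$, so every other extension of $u$ by one state
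costs more. Thus $\kappa$ is inertial.
\end{proof}

\subsection{Proofs for Section~\ref{sec:markov}}\label{app:markov}

We first show how to read linear comparisons off the agent's beliefs. A {\em
schedule\/} is a list $\mathbf c=(c_t)_{t\ge0}$ of transition costs with
values in one ordered group. It charges each component $c_t(s,s')$ for going
from $s$ to $s'$ at step $t$. In this subsection $e$ ranges over the ordered
pairs of distinct states. Put $\bar c_t=\sum_ec_t(e)$, and call the schedule
{\em monotone\/} if the list $(\bar c_t)$ is nonincreasing or nondecreasing.
For an integer array $z=(z_{t,e})_{t<n}$, with $n\ge1$, put
$z\cdot\mathbf c=\sum_{t,e}z_{t,e}c_t(e)$.

\begin{lemma}\label{lem:test}
For each such array $z$ there is a sequence $\sigma_z$, beginning with a
singleton and ending with a two-element set $\{a,b\}$, with the following
property. Let $\mathbf c$ be a schedule, and assume that $\mathbf c$ is
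monotone or that $n\le2$. Then the set of last worlds of the cheapest
histories in $\sigma_z$ is $\{a\}$, $\{a,b\}$, or $\{b\}$, according as
$z\cdot\mathbf c$ is negative, zero, or positive.
\end{lemma}
\begin{proof}
We construct two histories $h$ and $g$ of length $n+1$. For each $t$ and
$e=(s,s')$, take $|z_{t,e}|$ components that start in state $s$. If
$z_{t,e}>0$, they make the single change from $s$ to $s'$ at step $t$ in $h$,
and stay at $s$ in $g$. If $z_{t,e}<0$, the roles of $h$ and $g$ are reversed.
Let $k\ge0$ be the number of these components, and let $N=kn+1$. For each
$e=(s,s')$, add $N$ {\em guard\/} components. They are in state $0$ at time
$0$. At all later times they are in state $s$ in $h$ and in state $s'$ in $g$.

The guards have the same total cost in $h$ as in $g$, so the cost of $h$ minus
that of $g$ is $z\cdot\mathbf c$. Let $\sigma_z$ have the observation
$\{h_t,g_t\}$ at time $t$, and let $a=h_n$ and $b=g_n$. It remains to show
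that no history $f\in\sigma_z$ other than $h$ and $g$ is cheapest.

Such an $f$ switches between $h$ and $g$ at some step $t$ with $1\le t<n$, and
at each such step the guards cost $N\bar c_t$. At any step $t'$, the other
components cost between $0$ and $k\bar c_{t'}$. If $t$ is the first switch,
then whichever of $h$ and $g$ begins like $f$ is cheaper than $f$ by at least
$N\bar c_t-k\sum_{t'=t}^{n-1}\bar c_{t'}$. This is positive if $(\bar c_t)$ is
nonincreasing or if $n\le2$. If $t$ is the last switch, then whichever of $h$
and $g$ ends like $f$ is cheaper by at least
$N\bar c_t-k\sum_{t'=0}^{t}\bar c_{t'}$. This is positive if $(\bar c_t)$ is
nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
A cost function of the stated form is inertial, so P1--P5 hold. In
$\sigma\cdot\{w\}\cdot\tau$, the parts of a history before and after $w$ are
chosen independently. If $\sigma$ has length $r$, the cost of the later part
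is obtained by applying $\lambda^r$ to its transition cost in
$\{w\}\cdot\tau$. Since $\lambda^r$ is strictly increasing, P6 holds.

Conversely, let $B$ satisfy P1--P6, and take $\kappa$ from
Theorem~\ref{thm:main}. Let $u$ and $u'$ be one-component histories of length
$t+1$ that end in $s$, and let $s'\ne s$. Suppose that the agent observes the
two-component history $(u,u')$ completely, and then observes
$A=\{(s',s),(s,s')\}$. By P6, her beliefs are $B(\seq{\{(s,s)\},A})$, which is
$A$ by P1 and P5. Therefore
\[
\kappa(u\cdot s')+\kappa(u')=\kappa(u)+\kappa(u'\cdot s').
\]
So $c_t(s,s')=\kappa(u\cdot s')-\kappa(u)$ is well defined, and $\kappa(u)$ is
$\iota(u_0)+\sum_tc_t(u_t,u_{t+1})$, where $\iota(s)=\kappa(\seq{s})$. By
inertia, the $c_t$ form a schedule.

For $r\ge0$, let $\mathbf c^r=(c_{t+r})_{t\ge0}$. If a sequence begins with
$\{w\}$, then by P6 we may prefix $r$ more copies of $\{w\}$ without changing
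the value of $B$. Thus all the schedules $\mathbf c^r$ select the same last
worlds from such a sequence. Lemma~\ref{lem:test} with $n=2$ shows that the
sign of $\bar c_r-\bar c_{r+1}$ does not depend on $r$. So all these schedules
are monotone, and the lemma now applies for every $n$. It shows that
$z\cdot\mathbf c^0$ and $z\cdot\mathbf c^1$ have the same sign for all $z$.

The elements $z\cdot\mathbf c^0$ form a subgroup $G_0$, which contains every
$z\cdot\mathbf c^1$. The equality of signs says that
$\lambda(z\cdot\mathbf c^0)=z\cdot\mathbf c^1$ defines a strictly increasing
homomorphism of $G_0$ into itself. Taking $c=c_0$, we have $c_t=\lambda^tc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Suppose that $\lambda$ is the identity and that $c$ satisfies the triangle
inequality. Repeating a world in a history leaves its cost unchanged, and
deleting a world other than the first or the last does not increase it. Hence
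inserting $A$ next to $A'$, in a position other than the first or the last,
does not change the least cost of reaching any last world. The remaining case
of RED, $B(\sigma\cdot A'\cdot A)=B(\sigma\cdot A')$, follows from P1 and P2.

Conversely, assume RED, and take the representation of
Theorem~\ref{thm:markov}. We write worlds as words. Let $s\ne s'$ and
$\gamma=c(s,s')$. In each sequence below, RED (with P6, if the first
observation has to be repeated) allows us to delete the middle observation. By
P1 and P5, the agent therefore considers both last worlds possible.

In $\seq{\{ss\},\{ss,s's\},\{s's,ss'\}}$, the least transition cost of
reaching $s's$ is $\min(\gamma,\lambda\gamma)$, and that of reaching $ss'$ is
$\lambda\gamma$. So $\lambda\gamma\le\gamma$.

Next let $w=s's'ss$, $w'=sss's'$, and $w''=s'sss$, and consider
$\seq{\{ssss\},\{w,w',w''\},\{w,w'\}}$. Reaching $w$ through $w''$ costs
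$\gamma+\lambda\gamma$. Reaching $w'$ costs at least $2\gamma$ through $w$ or
$w'$, and at least $\gamma+2\lambda\gamma$ through $w''$. If
$\lambda\gamma<\gamma$, then $w'$ would be excluded. So
$\lambda\gamma=\gamma$. Thus $\lambda^tc=c$ for all $t$, and we may take
$\lambda$ to be the identity.

Finally, let $s,s',s''$ be distinct. In
$\seq{\{ss\},\{ss,s's\},\{s''s,ss''\}}$, the least cost of reaching $ss''$ is
$c(s,s'')$, while $s''s$ can be reached at cost $c(s,s')+c(s',s'')$. The
triangle inequality follows. It is trivial if two of the states coincide.
\end{proof}

\subsection{Proofs for Section~\ref{sec:synthesis}}\label{app:synthesis}

A {\em time preference\/} is a total preorder $\preceq$ on $\Q[x]$ such that
$0\prec1$ and, for all $p,q,r$, each of $p+r\preceq q+r$ and $xp\preceq xq$ is
equivalent to $p\preceq q$. Such a preorder is also invariant under
multiplication by positive rationals, so it is determined by its restriction
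to $\Z[x]$. The recursive description below is in the spirit of the
classification of term orders by Robbiano (1985).

\begin{lemma}\label{lem:lists}
The signs given by a rate list define a time preference, and every time
preference arises from exactly one rate list.
\end{lemma}
\begin{proof}
Each $\sg_\rho$ defines a time preference. Let $\rho$ be positive and
algebraic, with monic minimal polynomial $f$. The polynomials that vanish at
$\rho$ form the ideal $f\Q[x]$. If we give $fq$ the sign of $\epsilon q$ under
any time preference, for a fixed $\epsilon=\pm1$, and use $\sg_\rho$ outside
the ideal, we again get a time preference. This handles finite lists. On
polynomials of degree less than $j$, an infinite list agrees with its first
$j$ pairs, so it too defines a time preference.

Now let $\preceq$ be a time preference. Since $0\prec x$, we can define
$\rho=\sup\{r\in\Q:r\prec x\}\in[0,\infty]$. We claim that $0\prec p$ whenever
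$\sg_\rho(p)$ is positive. If $0<\rho<\infty$, then for rationals
$0<r<\rho<r'$ we get $r^t\preceq x^t\preceq (r')^t$ by induction on $t$. So
$p$ is bounded below by rationals arbitrarily close to $p(\rho)$, and the
claim follows. If $\rho=0$, then $0\prec x^{t+j}\preceq r^jx^t$ for every
rational $r>0$, so the lowest term of $p$ outweighs the others. If
$\rho=\infty$, then $0\prec x^{t}\preceq r^{-j}x^{t+j}$ for every rational
$r>0$, so the highest term does. No other rate has the claimed property, as
the polynomials $x-r$ show. This determines $\rho_1=\rho$.

If $\rho$ is $0$, $\infty$, or transcendental, we have found the sign of every
nonzero polynomial. Otherwise, let $f$ be the monic minimal polynomial of
$\rho$. If $f$ is tied with $0$, then so is each $x^tf$, and hence the whole
ideal; the list must stop. If not, $\epsilon_2$ must be the sign of $f$. Giving
$q$ the sign of $\epsilon_2fq$ defines another time preference, and we repeat
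the argument with it. This produces the only possible list. The list gives the
correct sign to every polynomial, by induction on the degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Given a time preference, the quotient of $\Q[x]$ by its ties is an ordered
group, on which multiplication by $x$ is a strictly increasing homomorphism.
By Theorem~\ref{thm:markov}, the rule that minimizes $p_h$ satisfies P1--P6,
and it clearly satisfies P7. Its schedule $c_t(0,1)=c_t(1,0)=x^t$ is monotone.
By Lemma~\ref{lem:test}, the rule determines the sign of every integer
polynomial. So different time preferences give different rules.

Conversely, let $B$ satisfy P1--P7, and represent it as in
Theorem~\ref{thm:markov}. By P1 and P7, $B(\seq{S})=S$, so
$\iota(0)=\iota(1)$. By P1 and P5, $B(\seq{\{00\},\{10,01\}})=\{10,01\}$.
Applying P7 to the second atom, we get $B(\seq{\{01\},\{11,00\}})=\{11,00\}$.
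Hence $c(0,1)=c(1,0)$; call this value $\gamma$. Up to a constant, the cost of
a history $h$ is $p_h(\lambda)\gamma$. Comparing integer polynomials $p$ by
the value of $p(\lambda)\gamma$, and rational ones by clearing denominators,
gives a time preference whose rule is $B$. Lemma~\ref{lem:lists} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
Let $\preceq$ be the time preference of $B$ and $\rho$ its rate. Let $o$ be
the world in which all atoms are false.

(a) Suppose that $\rho=0$. The cheapest histories in $\sigma\cdot A$ are found
by taking the extensions of cheapest histories in $\sigma$ and minimizing the
last step. So $B(\sigma\cdot A)$ consists of the worlds of $A$ nearest to
$B(\sigma)$, and SET holds.

Suppose that $\rho>0$, and choose $N\ge1$ with $1\prec Nx$. Let $w$ and $w'$
have disjoint sets of $N$ and $N+1$ true atoms, respectively. Let
$\sigma=\seq{\{o\},\{w,w'\}}$, $\sigma'=\seq{\{o\},\{w\}}$, and $A=\{o,w'\}$.
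Then $B(\sigma)=B(\sigma')=\{w\}$ and $B(\sigma'\cdot A)=\{o\}$. In
$\sigma\cdot A$, the history $\seq{o,w',w'}$ costs $N+1$, whereas the
histories that end in $o$ cost at least $N+Nx$. So $B(\sigma\cdot A)=\{w'\}$,
and SET fails. Note that the unique cheapest history, $\seq{o,w',w'}$, passes
through the world that the agent had rejected at time $1$.

(b) Suppose that $\rho=\infty$ and $A\cap A'\neq\emptyset$. Some history in
$\sigma\cdot A\cdot A'$ makes no change at its last step, so no cheapest
history makes one. The cheapest histories are therefore those of
$\sigma\cdot(A\cap A')$, with the last world repeated. Thus R9$'$ holds.

Suppose that $\rho<\infty$, and choose $N\ge2$ with $x\prec N$. Let $w$ have
$N$ true atoms, and let $w'$ have one. In $\seq{\{o\},\{o,w\},\{w,w'\}}$, the
two histories that end in $w$ cost $N$ and $Nx$, while $\seq{o,o,w'}$ costs
$x$. So the agent believes $w'$, whereas R9$'$ requires her to believe $w$.

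(c) By Theorem~\ref{thm:red}, and the equality $c(0,1)=c(1,0)$ and constancy
of $\iota$ established above, RED holds exactly when $B$ minimizes $p_h(1)$.
This is the rule of the list $(1,1)$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
\everypar{\hangindent=1.5em}

Alchourr\'on, C.~E., G\"ardenfors, P., \& Makinson, D. (1985). On the logic of
theory change: Partial meet contraction and revision functions. {\em Journal
of Symbolic Logic}, 50, 510--530.

Arrow, K.~J. (1959). Rational choice functions and orderings. {\em Economica},
26, 121--127.

Ben-Naim, J. (2006). Lack of finite characterizations for the distance-based
revision. In {\em Proc.\ KR 2006}.

Berger, S., Lehmann, D., \& Schlechta, K. (1999). Preferred history semantics
for iterated updates. {\em Journal of Logic and Computation}, 9, 817--833.
Numbering as in arXiv:cs/0202026.

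Boutilier, C. (1998). A unified model of qualitative belief change: A
dynamical systems perspective. {\em Artificial Intelligence}, 98, 281--316.

Dalal, M. (1988). Investigations into a theory of knowledge base revision. In
{\em Proc.\ AAAI-88}.

Dupin de Saint-Cyr, F., \& Lang, J. (2011). Belief extrapolation (or how to
reason about observations and unpredicted change). {\em Artificial
Intelligence}, 175, 760--790.

Forbus, K.~D. (1989). Introducing actions into qualitative simulation. In {\em
Proc.\ IJCAI-89}.

Friedman, N., \& Halpern, J.~Y. (1996). A qualitative Markov assumption and
its implications for belief change. In {\em Proc.\ UAI-96}. arXiv:1302.3578.

Friedman, N., \& Halpern, J.~Y. (1999). Modeling belief in dynamic systems.
Part II: Revision and update. {\em Journal of Artificial Intelligence
Research}, 10, 117--167.

Fuchs, L. (1963). {\em Partially Ordered Algebraic Systems}. Pergamon Press.

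G\"ardenfors, P. (1988). {\em Knowledge in Flux}. MIT Press.

Haret, A. (2021). Surprise minimization revision operators. arXiv:2111.10896.

Katsuno, H., \& Mendelzon, A.~O. (1991). On the difference between updating a
knowledge base and revising it. In {\em Proc.\ KR'91}.

Koopmans, T.~C. (1960). Stationary ordinal utility and impatience. {\em
Econometrica}, 28, 287--309.

Lehmann, D., Magidor, M., \& Schlechta, K. (2001). Distance semantics for
belief revision. {\em Journal of Symbolic Logic}, 66, 295--317.

Marquis, P., \& Schwind, N. (2014). Lost in translation: Language independence
in propositional logic---application to belief change. {\em Artificial
Intelligence}, 206, 1--24.

Myerson, R.~B. (1995). Axiomatic derivation of scoring rules without the
ordering assumption. {\em Social Choice and Welfare}, 12, 59--74.

Parikh, R. (1999). Beliefs, belief revision, and splitting languages. In {\em
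Logic, Language and Computation}, Vol.~2. CSLI Publications.

Pivato, M. (2013). Variable-population voting rules. {\em Journal of
Mathematical Economics}, 49, 210--221.

Robbiano, L. (1985). Term orderings on the polynomial ring. In {\em Proc.\
EUROCAL '85}.

Schlechta, K. (2004). {\em Coherent Systems}. Elsevier.

Young, H.~P. (1975). Social choice scoring functions. {\em SIAM Journal on
Applied Mathematics}, 28, 824--838.

\endgroup
\end{document}
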